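# Rapid mixing of reversible MCMC on Markov equivalence classes of sparse directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data identify a directed acyclic graph (DAG) only up to Markov equivalence, so equivalence classes form a natural model space. He, Jia and Yu constructed a perfect set of operators on the classes with $p$ vertices and at most $n$ edges. Their theorem shows that the resulting Markov chain is reversible and irreducible, but gives no rate of convergence. We prove that the same chain mixes rapidly from every starting state. For $5\le n\le dp$, $d\ge2$ and $p\ge cd$, its absolute spectral gap is at least $p^{-c}d^{-cd}$, where $c$ is an absolute constant. Thus the mixing time is polynomial at every fixed edge density, with an exponent independent of the density, and it remains polynomial for $n=O(p\log p/\log\log p)$.

## 1. Introduction

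DAGs are a standard way to describe dependence and causation among many variables. Two DAGs that imply the same conditional independencies are called Markov equivalent. To learn what a typical sparse model looks like, for instance how many of its edge directions can be identified, one needs samples from the space of sparse equivalence classes.

He, Jia and Yu [14] designed a Markov chain for this purpose. Their main theorem implies that reweighted averages along the chain are consistent. Their evidence that a run of feasible length suffices is experimental, and covers edge bounds of $1.2p$, $1.5p$ and $3p$.

In this paper, we strengthen their theorem from irreducibility to rapid mixing. The operators and transition probabilities are unchanged. We assume nothing about the maximum degree, the chain components or the starting state.

### 1.1. Equivalence classes and completed PDAGs

Graphs have vertex set $[p]=\{1,\dots,p\}$. We write $\mathrm{pa}(v)$ for the parent set of $v$ in a DAG, and $S+x$, $S-x$ for adding and removing an element. A *v-structure* with *collider* $z$ is a subgraph $x\to z\leftarrow y$ with $x,y$ nonadjacent. The class $[D]$ of a DAG $D$ consists of the DAGs with the same skeleton and v-structures [22].

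An edge of $D$ is *compelled* if it has the same direction throughout $[D]$, and *reversible* otherwise. Undirecting the reversible edges gives the *completed partially directed acyclic graph* (completed PDAG), which we identify with $[D]$. In it, $\Pi_v$ is the set of parents of $v$, $N_v$ is the set of undirected neighbors, and $N_{xy}=N_x\cap N_y$. A *component* always means a chain component, that is, a connected component of the undirected part. Let $\mathcal S_p^n$ be the set of completed PDAGs with at most $n$ edges.

### 1.2. Markov chains on completed PDAGs

Chickering [8] characterized when a local modification of a completed PDAG is valid. He, Jia and Yu added conditions under which every modification can be undone. Their Theorem 1 states that the resulting operator set is *perfect*: valid, distinguishable, reversible and irreducible. Equivalently, their chain is the simple random walk on a connected undirected graph with vertex set $\mathcal S_p^n$.

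The closest later work is by Bernstein and Tetali [4], who gave a shorter proof of irreducibility. They also constructed sparse completed PDAGs that are close in Hamming distance but far apart in the chain. They concluded that straightforward canonical path or coupling arguments were unlikely to give a convergence rate.

Zhou and Chang [23] proved rapid mixing for a different sampler, under degree constraints and for a posterior concentrated on one class. They also showed that a posterior sampler built on the operators of [14] can be slow. Schauer and Wienöbst [18] proposed a nonreversible sampler and studied its mixing empirically. We know of no earlier polynomial mixing bound for the chain of [14].

Section 2 gives general tools and relates the spectral gap to estimation. Section 3 states the main theorem, and Section 4 discusses its limits. The proof is in the Appendix.

## 2. Convergence rates of reversible Markov chains

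Throughout, $A\lesssim B$ means $A\le p^{O(1)}B$, and $A\approx B$ means $A\lesssim B\lesssim A$. All implied constants in the proofs are absolute.

### 2.1. Expanding weighted graphs

For a finite graph $X$ with positive vertex weights $\mu$, put
$$
\mathrm{Var}_Xf=\min_{t\in\mathbb R}\sum_x\mu(x)(f(x)-t)^2,\qquad
\mathcal E_X(f)=\sum_{\text{edges }xx'}\min\{\mu(x),\mu(x')\}(f(x)-f(x'))^2 .
$$
The weights need not sum to one.

**Definition 1.** The graph *expands* if $\mathrm{Var}_Xf\lesssim\mathcal E_X(f)$ for all $f$. It is *local* if its degrees are $\lesssim1$ and adjacent vertices satisfy $\mu(x)\approx\mu(x')$.

Call a sequence *nearly unimodal* if $\mu_j\gtrsim\min\{\mu_i,\mu_k\}$ whenever $i<j<k$. A path of length $\lesssim1$ with such weights expands: compare each value of $f$ with its value at a heaviest vertex and apply Cauchy–Schwarz.

The next proposition is a simple form of the decomposition method; compare [17].

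**Proposition 1.** *Let a local graph $X$ be partitioned into blocks $X_y$. Suppose that the blocks, with weights $\mu(X_y)$, are the vertices of an expanding graph with degrees $\lesssim1$. Suppose also that adjacent blocks are linked: in one of the two, the vertices having a neighbor in the other carry a fraction $\gtrsim1$ of the weight. Then*
$$\mathrm{Var}_Xf\lesssim\mathcal E_X(f)+\sum_y\mathrm{Var}_{X_y}f .$$

*Proof.* Let $f_y$ be the mean on $X_y$. For adjacent $x\in X_y$ and $x'\in X_{y'}$, write $f_y-f_{y'}$ as the sum of $f_y-f(x)$, $f(x)-f(x')$ and $f(x')-f_{y'}$. Square and sum over the linking vertices, with their weights. This bounds $\min\{\mu(X_y),\mu(X_{y'})\}(f_y-f_{y'})^2$, up to $p^{O(1)}$, by the two block variances plus the terms of $\mathcal E_X(f)$ between the blocks. Now use the expansion of the block graph and the law of total variance. ∎

### 2.2. Estimation from a chain of finite length

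Let $\{e_t\}$ be the chain of [14], and let $M(\mathcal C)\le p^3$ be the number of operators at $\mathcal C$. The stationary law is $\pi\propto M$, so $\log(1/\min\pi)\le2p^2$. Let $\gamma$ be the *absolute spectral gap*, which is one minus the largest modulus of an eigenvalue other than $1$. For a set $A$ of states, the estimator of $\theta=|A|/|\mathcal S_p^n|$ in [14] is
$$\hat\theta=\sum_t 1_A(e_t)M(e_t)^{-1}\Big/\sum_tM(e_t)^{-1}.$$

**Proposition 2.** *From any starting state, the law of $e_t$ is within $\delta$ of $\pi$ in total variation once $t\ge\gamma^{-1}(2p^2+\log(1/\delta))$. If $\hat\theta$ uses the next $N\ge2p^6/(\gamma\varepsilon^2\delta)$ states, then $\mathbb P(|\hat\theta-\theta|>\varepsilon)\le2\delta$.*

*Proof.* The first statement is the usual spectral bound [16]. The function $g=(1_A-\theta)/M$ has mean zero under $\pi$ and satisfies $|g|\le1$. In stationarity its average $\bar g$ over $N$ steps has variance at most $2/(\gamma N)$. Since $|\hat\theta-\theta|\le p^3|\bar g|$, Chebyshev's inequality completes the proof. ∎

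## 3. Rapid mixing under sparsity constraints

### 3.1. The operator set and the main theorem

An operator modifies one or two edges of a completed PDAG. Its *result* is the class with the skeleton and v-structures of the modified graph. The following definition combines Definition 9 and Lemma 3 of [14].

**Definition 2.** The set $\mathcal O$ contains the operators below. Insertions require nonadjacent $x,y$ and a state with fewer than $n$ edges.

- **InsertU $x-y$:** $\Pi_x=\Pi_y$; every undirected $x$–$y$ path meets $N_{xy}$; the edges from $x$ and $y$ to their common children stay directed in the result.
- **DeleteU $x-y$:** $N_{xy}$ is a clique.
- **InsertD $x\to y$:** $\Pi_x\ne\Pi_y$; the set $\Pi_x\cap N_y$ is a clique meeting every partially directed path from $y$ to $x$; the edges from $y$ to common children stay directed.
- **DeleteD $x\to y$:** $N_y$ is a clique; every other edge $k\to y$ with $k\notin\Pi_x$ stays directed.
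- **MakeV**, changing an induced $x-z-y$ to $x\to z\leftarrow y$: every undirected $x$–$y$ path meets $N_{xy}$.
- **RemoveV**, the opposite change: $\Pi_x=\Pi_y$; $\Pi_z\setminus\{x,y\}=\Pi_x\cup N_{xy}$; every undirected $x$–$y$ path meets $N_{xy}$.

Inserted or changed edges appear in the result as specified. A *move* is an application of one of these operators. At each step, $\{e_t\}$ makes a uniformly chosen move.

**Theorem 1 (Rapid mixing on $\mathcal S_p^n$).** *There is an absolute constant $c$ such that, whenever $d\ge2$, $p\ge cd$ and $5\le n\le dp$, the chain determined by $\mathcal O$ is aperiodic and*
$$\gamma\ge p^{-c}d^{-cd}.$$

Proposition 2 gives the following consequence.

**Corollary 1.** *Under these assumptions, the chain is within $\delta$ of stationarity after $p^cd^{cd}(2p^2+\log(1/\delta))$ steps, from any starting state. If $5\le n=O(p\log p/\log\log p)$, then a run of length polynomial in $p$, $1/\varepsilon$ and $1/\delta$ estimates any given proportion in $\mathcal S_p^n$ to within $\varepsilon$ with probability at least $1-\delta$.*

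### 3.2. Outline of the proof

The proof has three parts. First, we prove expansion for DAGs with weights that cancel the freedom to re-root trees. This uses a breadth-first order, which reduces the problem to a log-concave measure on a polytope of the type studied by Stanley and Pitman [21]. The order refines a layer decomposition like the one in [19], and is related to parking-function encodings of graphs and DAGs [12, 13].

Second, we transfer this estimate to classes that have a few isolated vertices. These vertices are used to encode the other sources of Markov equivalence and to compel edges temporarily. The latter use follows the familiar representation of an intervention by an extra parent [10].

Third, we route every state to a state with isolated vertices. Edges deleted on the way are replaced by random edges elsewhere. These replacements keep the exponent of $p$ independent of $d$.

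## 4. Conclusions and discussion

The chain of He, Jia and Yu has no superpolynomial bottleneck in the sparse regime for which it was designed. Inequality (1) below also gives a spectral gap bound of the same form for any symmetric chain that makes each move of $\mathcal O$ with probability $\gtrsim1$. One example is the Metropolis chain for the uniform distribution.

The exponent obtained is large, and we have not optimized it. The theorem therefore does not certify the particular run lengths used in [14]. It also does not give polynomial mixing for dense graphs, where isolated vertices are too rare for our argument.

## Appendix: Preliminary results and proof of Theorem 1

### A.1. Preliminary results

We use the following known results.

- **Variance bounds** [9, 16]. A graph with degrees $\lesssim1$ expands if every set $S$ with at most half of the weight satisfies $\mathcal E(1_S)\gtrsim\mu(S)$ (Cheeger's inequality). A Cayley graph with degree and diameter $\lesssim1$ expands. Under a product measure, the variance is at most the sum of the averaged variances in the separate coordinates.
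- **Matroids.** The numbers of independent sets of each size are log-concave [1]. The basis exchange graph has edge expansion at least one [2].
- **Convexity** [11]. Marginals of log-concave functions are log-concave. For a convex body in $\mathbb R^k$, $k\ge2$, the $(k-1)$th root of the volume of parallel sections is concave on its support.
- **Isoperimetry** [5]. Under a log-concave probability measure whose support has diameter $\Delta$, the boundary measure of $S$ is at least an absolute constant times $\min\{\mu(S),1-\mu(S)\}/\Delta$.
- **Minimax** [20]. We have $\inf_s\max_tF=\max_t\inf_sF$ if $s$ ranges over an interval, $t$ ranges over a compact interval, and $F$ is continuous, quasiconvex in $s$ and quasiconcave in $t$.
- **Correlation inequalities** [15]. If nonnegative functions on $\mathbb R^k$ satisfy $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$, then $\int f_1\int f_2\le\int f_3\int f_4$ (four functions theorem). Under the uniform law on a sublattice of $\mathbb R^k$, decreasing functions are positively correlated (FKG).

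Call a vertex $v$ of a DAG a *head* if $\mathrm{pa}(v)=\Pi_v$, a *singleton* if its component is $\{v\}$, and *initial* if $\Pi_v=\emptyset$. Ancestors of initial vertices are initial, so a topological order can list the initial vertices first. The *last parent* of a vertex refers to a topological order. A vertex is *simplicial* in its component if $N_v$ is a clique. We need five facts.

**(F1)** A completed PDAG has no partially directed cycle. Its components are chordal, and $\Pi_v$ is constant on each. The members of the class arise by orienting the components independently, without cycles or v-structures. Any given clique of a component can be placed first, and alternatively any given simplicial vertex can be placed last [3, 6].

**(F2)** An edge $u\to y$ is *covered* if $\mathrm{pa}(y)=\mathrm{pa}(u)+u$. Two DAGs are equivalent exactly when they are connected by reversals of covered edges [7].

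**(F3)** An edge compelled in an induced subgraph of $D$ is compelled in $D$. The converse holds if the subgraph contains the ancestors of all its vertices. Indeed, equivalence passes to induced subgraphs, and an ancestral subgraph can be replaced by any equivalent one. In particular, changing $\mathrm{pa}(y)$ does not change which edges among the nondescendants of $y$ are compelled.

**(F4)** If $u$ is the last parent of $y$ and $u\to y$ is compelled, then $y$ is a head. Otherwise a reversible edge $k\to y$ would give $u\in\Pi_y=\Pi_k$. In particular, $y$ is a head if $\Pi_u\not\subseteq\mathrm{pa}(y)$.

**(F5)** A vertex is initial exactly when its parents are initial and pairwise adjacent. For the nontrivial direction, reorient its proper ancestors so that its parents come first; the edge from the last parent is then covered. Taking a representative in which $y$ is a head, we see that $\Pi_y$ is never a nonempty clique of initial vertices.

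The next two lemmas supply moves. Every move can be reversed, by Theorem 1 of [14].

**Lemma 1.** *Suppose that $x\to y$ and all edges out of $y$ are compelled in $D$. Let $D^-$ be $D$ without $x\to y$. If every edge $k\to y$ with $k\notin\Pi_x$ is compelled in $D^-$, then a move joins $[D]$ and $[D^-]$. This holds in particular if $y$ is a head of $D^-$.*

*Proof.* The set $N_y$ consists of parents of $y$ in $D$ that form no v-structure at $y$, so it is a clique. For a common child $t$, the edge $x\to t$ is compelled by (F1). Hence the modified graph of DeleteD $x\to y$ has the v-structures of $D^-$. The remaining condition on DeleteD is the hypothesis. ∎

Let $Q_t(w)=\{k: w\to t\leftarrow k\text{ is a v-structure}\}$. Call $u$ *safe for* $w$ if $Q_t(w)-u\not\subseteq\Pi_u$ whenever $u\in Q_t(w)$. An unsafe vertex is the last element of some $Q_t(w)$ in every topological order. So at most $\deg w$ vertices are unsafe for $w$.

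**Lemma 2.** *In a state with fewer than $n$ edges, let $u,w$ be nonadjacent and in different components, with $u$ safe for $w$. Name them $x,y$ so that there is no partially directed path from $y$ to $x$, and take a representative $D$ in which $y$ is a head. Then a move leads to the class of $D+(x\to y)$. If $\Pi_x\ne\Pi_y$, the new edge is compelled. Otherwise the new completed PDAG is the old one with $x-y$ added.*

*Proof.* Use InsertD or InsertU, respectively. The clique and path conditions are vacuous, and the modified graph has the v-structures of $D+(x\to y)$. If $\Pi_x=\Pi_y$, there is no partially directed path in either direction, and we may take $y=u$.

Let $t$ be a common child. By safety, choose $k\in Q_t(w)-u$ outside $\Pi_u$. The v-structure $w\to t\leftarrow k$ survives, so $w\to t$ stays directed. If $y=u$, then $k$ is a compelled parent of $t$ and not a parent of $u$, so $u\to t$ stays directed too. The last assertion is Lemma 15 of [14], which says that the modified graph of an InsertU operator in $\mathcal O$ is a completed PDAG. ∎

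### A.2. Proof of Theorem 1

For a DAG $D$, let $R(D)$ be the set of vertices $v$ such that $v$ and all its ancestors have at most one parent. This set induces a forest of trees directed away from their roots. Define
$$\omega(D)=\prod_T|T|^{-1},$$
where the product runs over these trees.

Give each state of $\mathcal S_p^n$ weight one, and let $\mathcal E$ be the form of its graph of moves. Let $\mathcal B_Z$ be the set of states with at most $n-20$ edges in which all vertices of $Z$ are isolated. Put $\mathcal B=\bigcup_{|Y|=36}\mathcal B_Y$.

Theorem 1 follows from three results. In the last two, we assume its hypotheses with $c$ large, and also $n\ge30$.

**Theorem 2.** *Let $p\ge3$ and $n\ge2$. Give the DAGs with at most $n$ edges the weights $\omega$, and join two of them when they differ by adding one edge. This graph expands.*

**Theorem 3.** *If $|Z|=18$, then $\mathrm{Var}_{\mathcal B_Z}f\lesssim\mathcal E(f)$ for every $f$ on $\mathcal S_p^n$.*

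**Theorem 4.** *For every $f$ on $\mathcal S_p^n$,*
$$\sum_{\mathcal S_p^n}f^2\lesssim d^{O(d)}\Big(\mathcal E(f)+\sum_{\mathcal B}f^2\Big).$$

*Proof of Theorem 1.* We first exhibit an odd closed walk that uses six isolated vertices and five spare edges. Build a v-structure with collider $z$ by two InsertU moves and one MakeV. On the other vertices $y,a,b$, insert $z\to y$, $a\to y$ and $b\to y$, and then delete $z\to y$. These four steps are moves by Lemma 1. Dismantle the two v-structures in three moves each. The walk has length 13.

If $5\le n<30$, the graph of moves is connected, nonbipartite and of polynomial size, so $\gamma\gtrsim1$. Now let $n\ge30$.

For $|Z|=|Z'|=18$, Theorem 4 with $f=1$ and symmetry under relabeling give
$$|\mathcal S_p^n|\lesssim d^{O(d)}|\mathcal B_Z\cap\mathcal B_{Z'}|.$$
Let $f_Z$ be the mean on $\mathcal B_Z$. Theorem 3 gives $|\mathcal B_Z\cap\mathcal B_{Z'}|(f_Z-f_{Z'})^2\lesssim\mathcal E(f)$. Summing over $Z'$ and using Theorem 3 again, we get $\sum_{\mathcal B}(f-f_Z)^2\lesssim d^{O(d)}\mathcal E(f)$. Theorem 4 applied to $f-f_Z$ now yields
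$$\mathrm{Var}_{\mathcal S_p^n}f\lesssim d^{O(d)}\mathcal E(f).\tag{1}$$
Since $M\le p^3$, this gives the required distance of the second eigenvalue from $1$.

For the smallest eigenvalue, put $\mathcal E^+(f)=\sum(f(\mathcal C)+f(\mathcal C'))^2$, summed over the edges of the graph of moves. Every state of $\mathcal B$ lies on a closed walk of length 13, so $\sum_{\mathcal B}f^2\lesssim\mathcal E^+(f)$. Also $\mathcal E(|f|)\le\mathcal E^+(f)$. Theorem 4 applied to $|f|$ gives $\sum Mf^2\lesssim d^{O(d)}\mathcal E^+(f)$. This is the required distance from $-1$. ∎

### A.3. Proof of Theorem 2

The proof needs three analytic lemmas. In this subsection $0<q\le1$ and $\lambda=\log(1+q)$. Let $r!F_r(q)$ be the generating polynomial, by number of edges, of the unrooted forests on $[r]$.

**Lemma 3.** *For $0<j<r\le p$, we have $F_{r-j}F_{r+j}\lesssim F_r^2$.*

*Proof.* The quantity $(2r)!F_{r-j}F_{r+j}$ is the total weight of forests on $[2r]$ whose trees are colored red or blue, with $r-j$ red vertices. Switch the colors of the trees in order of their least vertices. Stop at the first tree $T$ whose switch would bring the red count to at least $r$.

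If the count would be exactly $r$, switch $T$. Otherwise replace $T$, of size $t$, by a red tree of the required size $s$ and a blue tree of size $t-s$ on the same vertices. There are
$$\binom ts s^{s-2}(t-s)^{t-s-2}\gtrsim t^{t-2}$$
replacements, against $t^{t-2}$ choices of $T$, and losing an edge does not decrease the weight.

The outcome has $r$ red vertices. Marking one or two of its trees identifies the vertex set of $T$, and hence all the earlier switches. ∎

Let $V_0=1$, and let $V_N(h)$ be the integral of $e^{-\lambda\sum g_i}$ over
$$G_N(h)=\{g\in[0,\infty)^N: g_1\le h,\ g_{i+1}\le g_i+1\}.$$

**Lemma 4.** *Let $1\le N\le p$ and $0<h\le h'$. The function $V_N$ is log-concave, and:*

1. $V_N(h')\le(h'/h)e^{h'-h}V_N(h)$;
2. $V_{N+1}(h)V_{N-1}(h+2)\le V_N(h+1)^2$;
3. $V_{N+j}(h)V_{N-j}(h')\lesssim V_N(h)V_N(h')$ *for* $1\le j<N$.

*Proof.* The function $V_N$ is a marginal of a log-concave function. It satisfies
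$$V_N(h)=\int_0^he^{-\lambda g}V_{N-1}(g+1)\,dg.\tag{2}$$
For $\lambda=0$ the solution is $V_N^0(h)=h(h+N)^{N-1}/N!$.

Let $\mathbb P_{N,h}$ be the law on $G_N(h)$ with density proportional to the integrand. Since $G_N(h)$ is a lattice, FKG shows that a decreasing event is at least as likely as it is for $\lambda=0$. Applying this to $\{g_1\le h\}$ in $G_N(h')$ proves part 1.

Next, for $1\le j\le N$,
$$\mathbb P_{N+j,h}(g_{j+1}\le h')\,V_{N+j}(h)V_{N-j}(h')\le V_N(h)V_N(h').\tag{3}$$
To see this, split a point of $G_{N+j}(h)$ with $g_{j+1}\le h'$ as $(\alpha,x,\beta)$, with lengths $j,N-j,j$. For $y\in G_{N-j}(h')$, we have $(\alpha,x\wedge y)\in G_N(h)$ and $(x\vee y,\beta)\in G_N(h')$. Apply the four functions theorem to $x,y$, and integrate over $\alpha,\beta$. When $j=1$ and $h'=h+2$, the probability in (3) is one. This and log-concavity prove part 2.

For part 3, first let $h\ge1$. Put $m=N+j$ and $s=hN/m$. The event in (3) contains $\{g_1,\dots,g_j\ge s\ge g_{j+1}\}$. By FKG, the probability in (3) is therefore at least
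$$\frac{V_j^0(h-s)V_N^0(s)}{V_m^0(h)}=\frac h{h+m}\binom mj\Big(\frac jm\Big)^j\Big(\frac Nm\Big)^N\ge\frac1{(m+1)^2}.$$
For $h\le1$ and any $i\ge1$, the proof of part 1 and rescaling in (2) give $hV_i(1)/e\le V_i(h)\le2hV_i(1)$. So replacing $h,h'$ by $\max\{h,1\},\max\{h',1\}$ changes both sides of part 3 by the same factor, up to constants. ∎

**Lemma 5.** *Let $\varphi_q(T)=q^{-n}P(q)\lambda^ke^{\lambda T}$, where $1\le k\le p$ and $P\ne0$ is a polynomial with nonnegative coefficients. Put $\Phi=\inf_q\varphi_q$. Let $K\subset\mathbb R^k$ be a convex body on which $T=\sum t_i$ is at least $k$ and ranges over an interval of length between $1$ and $p^2$. Then*
$$\inf_q\int_K\varphi_q(T)\,dt\approx\int_K\Phi(T)\,dt .$$

*Proof.* Only $\lesssim$ needs proof. Differentiate with respect to $s=\log q$. Then $\lambda''=q/(1+q)^2$, and
$$(k\log\lambda+\lambda T)''=\lambda''\big(T-k(q-\lambda)/\lambda^2\big)\ge0,$$
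because $q-\lambda\le\lambda^2$. Hence $\log\varphi_q(T)$ is convex in $s$.

Let $v$ be the density of $T$ under Lebesgue measure on $K$. It is log-concave, so the minimax theorem gives
$$\inf_q\int v\varphi_q\le p^2\inf_q\max_Tv\varphi_q=p^2\max_Tv\Phi .$$
Move from a maximizer toward the farther endpoint, by a distance of at most $1/(2k)$. By the concavity of sections, $v$ loses at most a factor $e$ (it is constant if $k=1$). Also $\log\Phi$ is Lipschitz with constant $\log2$. Thus $\int v\Phi\gtrsim\max v\Phi$. ∎

*Proof of Theorem 2.* Changing the parent sets of $O(1)$ vertices affects $O(1)$ trees, and so changes $\omega$ by a factor $\approx1$. Two DAGs that differ in at most eight directed edges are joined by a short path through their intersection. We may therefore regard them as adjacent, at polynomial cost. Write $\mathcal E_\omega$ for the resulting form.

The *first layer* of $D$ consists of the vertices outside $R(D)$ whose parents all lie in $R(D)$. Each has at least two parents. Let $\mathcal D_{r,a}$ be the set of DAGs with at most $n$ edges, $|R|=r$ and $a$ vertices in the first layer. Here $r\ge2$, and $a\ge1$ unless $r=p$. Put $k=p-r-a$.

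Steps 1–4 bound the variance on each nonempty $\mathcal D_{r,a}$. Steps 5 and 6 join these sets.

**Step 1: layouts.** A *layout* is a member $G$ of $\mathcal D_{r,a}$ with $R=[r]$ and first layer $\{r+1,\dots,r+a\}$, in which the numbers $\ell_j=\max\mathrm{pa}(j)$, for $j>r+a$, are nondecreasing and satisfy $r<\ell_j<j$. Put
$$\nu_i=\#\{j:\ell_j=i\},\qquad \mu(G)=\frac{\omega(G)}{r!\,a!\prod_i\nu_i!}.$$

Given $D$, list $R(D)$ in random order, and then the first layer in random order. For $i=r+1,r+2,\dots$, append in random order the unlisted vertices whose parents are among the first $i$ listed. Acyclicity ensures that all vertices get listed. The possible lists are exactly those that turn $D$ into a layout, and each has probability $1/(r!a!\prod\nu_i!)$. Writing $\sigma G$ for the relabeling of $G$ by a permutation $\sigma$, we get
$$\sum_{(\sigma,G):\,\sigma G=D}\mu(G)=\omega(D).\tag{4}$$

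**Step 2: fixed $\ell$.** A layout with given $\ell$ consists of a choice of roots and a *configuration* with at most $n$ edges in all. The configuration has the following parts:

- an unrooted forest on $[r]$;
- for each first-layer vertex, a subset of $[r]$ of size at least two;
- for each $j>r+a$, the edge $\ell_j\to j$ and any subset of the edges from $[\ell_j-1]$ to $j$.

Summing over roots cancels $\omega$, so all configurations have equal weight. Without the edge bound, their generating polynomial is
$$P_\ell(q)=r!F_r(q)\,\beta(q)^aq^k(1+q)^{\sum(\ell_j-1)},\qquad\beta(q)=(1+q)^r-1-rq .$$
Each factor has log-concave coefficients without internal zeros, and hence so does $P_\ell$.

The configurations with $m$ edges are the bases of a matroid. Indeed, take two of them, $A$ and $A'$, and $e\in A\setminus A'$. If $A$ is no larger than $A'$ in the part containing $e$, exchange within that part. Otherwise remove $e$, and augment from $A'$ in a part where $A'$ is larger.

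We apply Proposition 1 twice.

- The rootings of a fixed configuration form a product of trees under single-edge reversals, so they expand.
- Configurations that differ by an exchange are linked. If the new edge is a forest edge $xy$, use the rootings in which $x$ is a root, and add $y\to x$ after the deletion. These are at least a fraction $1/p$ of the rootings. In the other cases every rooting works. So the layouts with given $\ell$ and $m$ expand.
- Consecutive values of $m$ are linked by deletions, and their weights are log-concave.

Therefore the layouts with given $\ell$ expand.

**Step 3: varying $\ell$.** The sum of the coefficients of $P_\ell$ up to degree $n$ is $\approx\inf_qq^{-n}P_\ell(q)$. To see this, take $q=1$ if $n$ is at least a mode. If $n$ is below the support, let $q\to0$. Otherwise use log-concavity to choose $q$ so that the term of degree $n$ is largest.

Suppose that $k\ge1$, and consider
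$$K=\{r\le t_{r+a+1}\le\dots\le t_p,\ \ t_j\le j-1\}.$$
Up to null sets, $K$ is divided into the cells $K_\ell=\{t\in K:\lceil t_j\rceil=\ell_j\text{ for all }j\}$. Use Lemma 5 with $P=F_r\beta^a/a!$. Since $\int_{i-1}^i\lambda e^{\lambda t}dt=q(1+q)^{i-1}$, the total weight of the layouts with given $\ell$ is
$$\mu(\ell)\approx\inf_q\int_{K_\ell}\varphi_q\approx\int_{K_\ell}\Phi .\tag{5}$$

The function $\Phi$ is an infimum of log-linear functions, so it is log-concave. Two cells share a facet exactly when their sequences differ by one in one coordinate. The integral of $\Phi$ over this facet is at most $2p$ times its integral over either cell. Indeed, freeing that coordinate changes $\Phi$ by at most a factor 2, and changes the symmetry factor $\prod\nu_i!$ by at most a factor $p$.

Isoperimetry and Cheeger's inequality now show that the graph of sequences $\ell$ expands. Adjacent sequences are linked by replacing $\ell_j\to j$ with $\ell_j+1\to j$. By Proposition 1, the graph of all layouts expands. For $k=0$ this is already Step 2.

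**Step 4: labels.** By (4), the variance of $f$ on $\mathcal D_{r,a}$ is the variance of $f(\sigma G)$ on a product space. The part due to $G$ is $\lesssim\mathcal E_\omega(f)$, by Step 3 and (4).

For the part due to $\sigma$, use the transpositions of consecutive vertices in a topological order of $G$. They generate a Cayley graph of diameter at most $p^2$. So this part is
$$\lesssim\sum_D\omega(D)\sum_{u,v}\big(f(D)-f(D^{uv})\big)^2 .$$
Here $u,v$ are consecutive in some topological order of $D$, and $D^{uv}$ has their labels exchanged.

To pass from $D$ to $D^{uv}$, first remove the edge between $u$ and $v$, if there is one. Then, for each other vertex $x$ in turn, exchange $u$ and $v$ in the edges at $x$. Finally restore the removed edge, reversed. Every intermediate graph is a DAG with at most $n$ edges. Its weight is $\approx\omega(D)$, because only trees containing $u$ or $v$ are affected. It determines $D$ once we know $u$, $v$, the stage and the removed edge. Cauchy–Schwarz along these paths gives
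$$\mathrm{Var}_{\mathcal D_{r,a}}f\lesssim\mathcal E_\omega(f).\tag{6}$$

**Step 5: varying $a$.** Let $r<p$ and $N=p-r$. Put $W(r,a)=\omega(\mathcal D_{r,a})/p!$. Let $W_q(r,a)$ be the sum of $\omega(D)q^{|E(D)|-n}/p!$ over the DAGs with parameters $r,a$ and any number of edges. Summing (5), and applying Lemma 5 to $K$, gives
$$W(r,a)\approx\inf_qW_q(r,a).\tag{7}$$
For $k=0$, this follows from the first sentence of Step 3. For empty $\mathcal D_{r,a}$, both sides vanish.

The substitution $g=j-1-t_j$ in each coordinate gives
$$W_q(r,a)=q^{-n}F_r\,\frac{\beta^a}{a!}\,\lambda^{N-a}e^{\lambda\left(\binom p2-\binom{r+a}2\right)}V_{N-a}(a).$$
This is log-concave in $a\in\{1,\dots,N\}$ by Lemma 4(2). So $W(r,\cdot)$ is nearly unimodal.

Given two first-layer vertices, replace a parent of one by the other. This lowers $a$ by one and preserves $\omega$ and the number of edges. Thus the nonempty sets $\mathcal D_{r,a}$ form a path of linked blocks. By Proposition 1, (6) also holds for $\mathcal D_r=\bigcup_a\mathcal D_{r,a}$.

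The same replacement shows that $W_q(r,a+1)\lesssim W_q(r,a)$. Interpolate $\log W_q(r,a)$ linearly in $a$. The result is concave in $a$ and convex in $\log q$, and rounding $a$ down loses only $O(\log p)$. Let $W(r)$ and $W_q(r)$ denote the sums over $a$. The minimax theorem and (7) give $\inf_q\max_aW_q(r,a)\lesssim\max_aW(r,a)$, and hence
$$W(r)\approx\inf_qW_q(r).\tag{8}$$

**Step 6: varying $r$.** Put $\eta(x)=x-\lambda^{-1}\log(1+qx)$, so that $\beta=\int_{r-\eta(r)}^r\lambda e^{\lambda t}dt$. Represent $\beta^a/a!$ as an integral over $a$ ordered points of this interval, and sum over $a$. The domain becomes $\{r-\eta(r)\le t_{r+1}\le\dots\le t_p,\ t_j\le j-1\}$. Therefore
$$W_q(r)=q^{-n}F_r\,\lambda^Ne^{\lambda\left(\binom p2-\binom r2\right)}V_N(\eta(r)).\tag{9}$$

We have $\eta(0)=\eta(1)=0$. The derivative $\eta''$ is positive and decreasing, and is at most $\lambda$ on $[1,\infty)$. So on $(1,\infty)$ the function $\eta$ increases, while $\eta(x)/(x(x-1))$ decreases.

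Let $2\le r-j<r+j<p$, and let $\bar\eta$ be the average of $\eta(r-j)$ and $\eta(r+j)$. Then $1\le\bar\eta/\eta(r)\le p^2$ and $2(\bar\eta-\eta(r))\le\lambda j^2$. Lemma 4 gives
$$V_{N+j}(\eta(r-j))\,V_{N-j}(\eta(r+j))\lesssim V_N(\bar\eta)^2\lesssim e^{\lambda j^2}V_N(\eta(r))^2 .$$
The exponential factor in (9) contributes exactly $e^{-\lambda j^2}$. Together with Lemma 3, this yields
$$W_q(r-j)W_q(r+j)\lesssim W_q(r)^2 .$$
On any subinterval of $[2,p-1]$, apply this at a minimizer, with $j$ the distance to the nearer endpoint. It follows that $W_q$ is nearly unimodal, uniformly in $q$. By (8), so is $W$ on $[2,p-1]$.

It remains to link consecutive values of $r$. A DAG with $|R|=r<p$ has at least $p-r+1$ edges. If it has more, we can lower the count by one without changing $R$, as follows. Delete a forest edge, or an edge into a vertex that keeps either two parents or a parent outside $R$. If neither is possible, there are exactly $p-r+a$ edges, so $a\ge2$. Then replace both parents of a first-layer vertex by another first-layer vertex.

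Now let $\mathcal D_r\ne\emptyset$ and $D\in\mathcal D_{r+1}$. Take a vertex of $R$ with no child in $R$, and add edges so that it has two parents in $R$. Then lower the edge count at most twice. This gives a member of $\mathcal D_r$ that differs from $D$ in at most eight edges.

So the nonempty sets $\mathcal D_r$ form a path of linked blocks. The same map shows that $W(p)\lesssim W(p-1)$, so $W$ is nearly unimodal on the whole range. Proposition 1 completes the proof. ∎

### A.4. Proof of Theorem 3

Call $y$ a *copy* of $u$ if $\mathrm{pa}(y)=\mathrm{pa}(u)+u$ and $\mathrm{pa}(u)\ne\emptyset$. The vertex $u$ is unique, being the last parent of $y$. A DAG without copies is *plain*.

**Lemma 6.** *We have $|[D]|\ge1/\omega(D)$. If $D$ is plain, equality holds, and every vertex outside $R(D)$ is a head.*

*Proof.* Moving a root of the forest across an edge reverses a covered edge. So all $1/\omega(D)$ re-rootings are equivalent to $D$. In a plain DAG there are no other covered edges. Re-rooting also preserves plainness, since being a copy of a vertex in $R$ means having the two ends of a forest edge as parent set. Now use (F2). ∎

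**Lemma 7.** *Let $G'$ be a DAG obtained from $G$ by adding an edge into $y$. Suppose that no proper ancestor of $y$ in $G'$ is a copy, and that $G'$ has 15 isolated vertices and at most $n-15$ edges. Then $[G]$ and $[G']$ are $O(1)$ moves apart.*

*Proof.* Build five disjoint v-structures on the isolated vertices. To *pin* a head $x$, add an edge $g\to x$ from an unused collider $g$. This edge is compelled, and $x$ is the only child of $g$, so $x$ becomes a singleton. Pinning is a move by Lemma 1. By (F3), it keeps compelled edges compelled.

Consider the last parents of $y$ in $G$ and in $G'$, where they exist. For each that lies in $R$, consider also the root of its tree. Pin these at most four vertices in topological order, in both graphs.

Each is a head when its turn comes. This is clear for a root. For a vertex outside $R$, apply Lemma 6 to its ancestral subgraph and use (F3). For a nonroot in $R$, the path from its pinned root is induced and is preceded by a compelled edge. Each edge of the path is then compelled in turn, since reversing it would create a v-structure.

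By (F4), $y$ is now a head in both graphs. Pin it as well. Lemma 1 joins the two resulting classes. ∎

*Proof of Theorem 3.* Reserve 15 vertices of $Z$ for Lemma 7, and call the others $z,m_1,m_2$. Below, $D$ ranges over the DAGs on $[p]\setminus Z$ with at most $n-20$ edges.

Define $\iota D$ by simultaneously replacing the parent set of every copy by the *pointer* $\{u,z\}$, where $u$ is the copied vertex. This does not increase the number of edges, and it preserves $\omega$. The DAG $\iota D$ is plain. Indeed, a vertex with a pointer is not a copy, since no parent set equals $\{z\}$. A vertex without a pointer could only copy another such vertex, and would then have been a copy in $D$.

Let $\delta(\mathcal C)$ be the maximum of $(f(\mathcal C)-f(\mathcal C'))^2$ over the states $\mathcal C'$ within the distance given by Lemma 7. Since $M\le p^3$,
$$\sum_G\frac{\delta([G])}{|[G]|}=\sum_{\mathcal C}\delta(\mathcal C)\lesssim\mathcal E(f).\tag{10}$$
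We use two families of paths of DAGs. They have length $O(p^2)$, and every DAG on them has at most $n-18$ edges.

**From $D$ to $\iota D$.** Treat the copies of $D$ in topological order. For a copy $y$ of $u$, add $m_1\to y$ and $z\to y$, delete the edges from the old parents other than $u$, and delete $m_1\to y$. The proper ancestors of $y$ already have their parent sets from $\iota D$, so Lemma 7 applies to every step. A graph $G$ on this path determines $D$ once the current $y$ and $u$ are known, by resolving pointers in topological order.

We claim that $|[G]|\le|[D]|$. Let $J$ consist of $z$, $m_1$ and their children. No covered edge $s\to t$ touches $J$:

- If $s\in\{z,m_1\}$, then $t$ has at least two parents, so the edge is not covered.
- Otherwise a covered edge touching $J$ has both ends among the children. Then $t$ has at least three parents, and so is the current $y$. But its parent $m_1$ is not a parent of $s$.

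This argument remains valid after covered reversals outside $J$. Outside $J$, the DAGs $G$ and $D$ have the same parent sets, so every sequence of covered reversals in $G$ can also be made in $D$. By (F2), this gives an injection of $[G]$ into $[D]$.

Cauchy–Schwarz and (10) now give
$$\sum_D\frac{(f([D])-f([\iota D]))^2}{|[D]|}\lesssim\mathcal E(f).\tag{11}$$

**From $\iota D$ to $\iota D'$.** Let $D'$ be $D$ with an added edge $e$ into $y$. The parent sets of $\iota D$ and $\iota D'$ can differ only at $y$ and at the vertices that copy $y$ in $D$ or in $D'$.

Add $m_1\to y$. Treat each of these vertices $x$ in order of label: add $m_2\to x$, delete its unwanted parents, insert its missing parents, and delete $m_2\to x$. Finally delete $m_1\to y$. All the graphs respect a topological order of $D'$, with $Z$ placed first.

Every graph $G$ on this path is plain. A vertex marked by $m_1$ or $m_2$ has a parent that is a source with no other child, so it neither is a copy nor has one. An unmarked vertex with a pointer is not a copy, as before. Any remaining copy would be a copy in both $D$ and $D'$, and would therefore have a pointer.

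Apart from $y$ and the current $x$, only parent sets of size at least two have been replaced, by sets of size at least two. Hence $\omega(D)\approx\omega(G)=1/|[G]|$.

Moreover, $G$ determines $D$ given $e$, the current $x$, and the vertex that $x$ copies, if any, in each of $D$ and $D'$. Ignoring markers, the vertices before $x$ have their parent sets from $\iota D'$, and those after $x$ from $\iota D$. If $x$ is a copy in neither DAG, then $x=y$, and its parent set changes only by $e$. All pointers can thus be resolved recursively. By (10),
$$\sum_{D,D'}\omega(D)\big(f([\iota D])-f([\iota D'])\big)^2\lesssim\mathcal E(f).$$

Theorem 2 now provides a constant $t$ with $\sum_D\omega(D)(f([\iota D])-t)^2\lesssim\mathcal E(f)$. Finally,
$$\mathrm{Var}_{\mathcal B_Z}f\le\sum_D\frac{(f([D])-t)^2}{|[D]|}\lesssim\mathcal E(f),$$
by (11) and $1/|[D]|\le\omega(D)$. ∎

### A.5. Proof of Theorem 4

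Fix a starting state. Call a vertex *light* if its degree there is at most $20d$. At least $0.9p$ vertices are light. Since $p\ge cd$, we can always avoid $O(d)$ exceptional vertices when choosing among $0.1p$.

**Lemma 8.** *In $O(1)$ moves we can reach a state with at most $n-25$ edges that has a v-structure $a\to w\leftarrow b$ with $a$ and $w$ light.*

*Proof.* As in [14], at most two moves lower a positive edge count. If $v$ has an undirected edge, delete $v-u$ for a vertex $u$ that is simplicial in the chordal graph on $N_v$. If there are no undirected edges, the first vertex with parents has at least two, all of them sources. If it has three or more, delete one by Lemma 1. Otherwise use RemoveV and then DeleteU. So we may assume that there are at most $n-30$ edges. We will make at most five insertions.

*A light vertex in a component of size at most $0.8p$.* If there is none, all light vertices lie in one component $\tau$. A nonsimplicial vertex $z\in\tau$ lies in two maximal cliques $K_1,K_2$ that are adjacent in a clique tree. Their intersection separates $x\in K_1\setminus K_2$ from $y\in K_2\setminus K_1$ [6]. So MakeV $x\to z\leftarrow y$ is a move. There are three cases.

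1. Some light $z$ is nonsimplicial. Make this move. Every other vertex in the new component of $z$ is a collider between $x$ and $y$. It was one already, so it lies outside $\tau$.
2. All light vertices are simplicial, and $\tau$ has a compelled parent $x$. Place a light $z$ last in $\tau$, and delete $x\to z$ by (F4) and Lemma 1. The other vertices of $\tau$ keep the compelled parent $x$, so the new component of $z$ avoids them.
3. All light vertices are simplicial, and $\tau$ is initial. Each light vertex has a nonsimplicial neighbor in $\tau$, since otherwise its closed neighborhood would contain $\tau$. So some nonsimplicial $z$ has three light neighbors. Apply MakeV at $z$. A light neighbor $u\notin\{x,y\}$ is not adjacent to both $x$ and $y$, so $z\to u$ becomes compelled. Either we are done, or case 1 or 2 now applies.

*A compelled edge between light vertices.* Let $w$ be the vertex just found. By Lemma 2, insert an edge between $w$ and a light vertex $u$ in another component. If the edge is undirected, it is a bridge of its component. If one of its ends has another undirected neighbor, MakeV at that end directs the bridge. Otherwise the component is $\{w,u\}$, and repeating the step at $w$ succeeds.

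*The v-structure.* Rename the compelled edge $a\to w$. The component of $w$ consists of children of $a$. By Lemma 2, insert an edge between $w$ and a light $u$ not adjacent to $a$. It is directed, since $a\in\Pi_w\setminus\Pi_u$. If it is $u\to w$, we are done.

Otherwise it is $w\to u$. Fix a topological order. Choose a light $t$ that is not adjacent to $a,w,u$, is safe for $u$, and is not among the last two elements of any set $Q_s(a)$. Insert an edge between $u$ and $t$; it is again directed. If it is $t\to u$, we are done.

Otherwise it is $u\to t$, and then $t$ and $a$ lie in different components. The sets $Q_s(a)$ are unchanged, and $\Pi_t$ has gained at most $u$. So $t$ is safe for $a$. Insert an edge between $a$ and $t$. Now $a,w,u,t$ is a chordless cycle of light vertices, and it must contain a v-structure. ∎

Call $v$ *reduced* if it is a singleton, $|\Pi_v|\le2$, and every child $y$ of $v$ is a singleton for which $\Pi_y-v$ is a nonempty clique of initial vertices.

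**Lemma 9.** *If $v$ is not reduced, then a move deletes an edge at $v$, either immediately or after one move that deletes a directed edge into a child of $v$.*

*Proof.* If $v$ has undirected edges, delete one as in Lemma 8. So let $v$ be a singleton. Fix a representative and a topological order with the initial vertices first. All deletions below use Lemma 1.

Suppose that $|\Pi_v|\ge3$, and let $u$ be the last parent of $v$. If $u$ is not initial, delete the edge from a vertex of $\Pi_u\cap\Pi_v$, or from any parent other than $u$ if that set is empty. Then $v$ remains a head by (F4). If $u$ is initial, then all parents are, and two are nonadjacent by (F5). Delete the edge from a third. Then $v$ is noninitial with initial parents, so it is a head.

Otherwise some child $y$ violates the definition. If $y$ is not a singleton, delete $v\to y'$, where $y'$ is last in the component of $y$. The last parent of $y'$ lies in this component and has $v$ as a compelled parent, so (F4) applies.

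Now let $y$ be a singleton, and put $S=\Pi_y-v$. We are done unless deleting $v\to y$ would put $y$ in the component of the last vertex $u$ of $S$. In that case $u$ is not initial, for otherwise $S$ would be a nonempty clique of initial vertices. Thus $\emptyset\ne\Pi_u\subseteq S$. Choose $x\in\Pi_u$.

If $y$ remains a head when $x\to y$ is removed, delete $x\to y$. If $y$ is then a singleton, delete $v\to y$, using $\Pi_u\not\subseteq S-x$. If it is not, delete $v\to y'$ as above.

If $y$ does not remain a head, then by (F4) its last parent is $v$, and $v\to y$ becomes reversible. Since $v$ was a singleton, (F3) shows that this is the only reversible edge into $y$. Hence $\Pi_v=S-x$. In this case delete $v\to y$ directly. Lemma 1 requires only that $x\to y$ stay compelled, and it does because $y$ joins the component of $u$. ∎

**Lemma 10.** *Let $L$ be a set of 39 pairwise nonadjacent reduced vertices, in a state with fewer than $n$ edges. There are $v_1,v_2\in L$ such that every edge $v\to y$ with $v\in L\setminus\{v_1,v_2\}$ can in turn be transferred to $v_1\to y$ or $v_2\to y$, in two moves each. After this, $O(1)$ moves isolate 36 vertices, with no net increase in the number of edges.*

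*Proof.* Let $I$ be the set of initial vertices. Fix a representative and a topological order with $I$ first, and let $v_1,v_2$ be the first two vertices of $L$. No vertex of $L\cap I$ has a neighbor in $I$.

If $t\in L$ and $K$ is a nonempty clique in $I-t$, then a vertex $y$ with parent set $K+t$ is a noninitial head. For $t\in I$, this follows from (F5). For $t\notin I$, a reversible edge $t\to y$ would give $\emptyset\ne\Pi_t\subseteq K$, contrary to (F5).

Let $\mathrm{pa}(y)=K+v$ with $v\in L\setminus\{v_1,v_2\}$. Choose $v_i\notin K$, add $v_i\to y$, and delete $v\to y$. In the intermediate DAG these two edges form a v-structure. No edge $y\to s$ is reversible there, since $s$ would be a child of $v$ with the noninitial parent $y$. As $y$ is a head before and after, both steps are moves by Lemma 1.

By (F5), the set $I$ does not change. If $y$ is also a child of another $v'\in L\setminus\{v_1,v_2\}$, then $v,v'\in I$ and $K=\{v'\}$. In that case $v_i\in I$ too, so the new parent set has the form needed for $v'$. Thus all the transfers can be made.

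We are left with 37 sinks, each with at most two parents. At such a sink, a reversible edge can be deleted by DeleteU. If the sink is a head with one parent, Lemma 1 deletes that edge. If it is a head with two parents, one of them noninitial, Lemma 1 deletes the edge from the earlier parent. So we may assume that each sink is isolated or has two nonadjacent initial parents.

Suppose that two sinks $v,v'$ of the second kind remain. Add $v'\to v$ by Lemma 2. Then delete the two old edges into $v$, and finally $v'\to v$. These are moves by Lemma 1 and (F4), because $|\Pi_{v'}|=2$. Repeating this leaves at most one of the 37 sinks nonisolated. ∎

*Proof of Theorem 4.* From each starting state we construct a random path to $\mathcal B$. First apply Lemma 8. Then choose a set $L$ of 39 pairwise nonadjacent light vertices outside the closed neighborhood of $w$.

While some $v\in L$ is not reduced, apply Lemma 9 to it. After each application, make as many insertions at $w$ as there were deletions. For each insertion, choose the other endpoint uniformly among the vertices outside $L$ that are nonadjacent to $w$, outside its component and safe for it. Lemma 2 provides the move.

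No step modifies a pair in $\{a,w,b\}$, so the v-structure $a\to w\leftarrow b$ persists. The component of $w$ therefore consists of children of $a$, and has $O(d)$ vertices. Each application of Lemma 9 lowers the total degree of $L$, so there are $O(d)$ applications, and $\deg w$ stays $O(d)$. Hence every random insertion has at least $p/2$ choices.

When all of $L$ is reduced, apply Lemma 10. The path has length $O(d)$ and ends in $\mathcal B$.

We now bound the expected number of visits to a fixed state, summed over all starting states. Given its starting state, an initial segment with $s$ random insertions has probability at most $(2/p)^s$. Count such segments backward from their endpoint.

- The choices of $w,L,v_1,v_2$, the $O(1)$ opening and closing moves, and an unfinished transfer contribute $p^{O(1)}$.
- The sequence of step types contributes $2^{O(d)}$.
- Each random insertion can be undone in $O(d)$ ways, since its edge is at $w$.
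- Each transfer can be undone in $O(d)$ ways, since its new edge is at $v_1$ or $v_2$.
- There are at most $s+2$ deletions from Lemma 9. Each is undone by inserting an edge at a vertex in or adjacent to $L$, in $O(dp)$ ways.

Since $s=O(d)$, the expected number of visits is at most
$$\sum_s p^{O(1)}d^{O(d)}\,p^{s+2}(2/p)^s\lesssim d^{O(d)} .$$

For a path $\mathcal C_0,\dots,\mathcal C_m$, Cauchy–Schwarz gives
$$f(\mathcal C_0)^2\le2f(\mathcal C_m)^2+2m\sum_{i<m}\big(f(\mathcal C_i)-f(\mathcal C_{i+1})\big)^2 .$$
Taking expectations and summing over $\mathcal C_0$ proves the theorem. ∎
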